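\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bLam}{\mathbf{\Lambda}}
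\newcommand{\bGam}{\mathbf{\Gamma}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{$K$-Receiver Wiretap Channel: A Short Proof of the Optimal Encoding Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian multiple-input multiple-output (MIMO) $K$-receiver wiretap
channel, the secrecy rates of dirty-paper coding depend on the order in
which the messages are encoded. Qi, Vaezi, and Poor stated that a weighted
sum-rate (WSR) with nonnegative weights is maximized by encoding in
descending order of weight. We give a short proof from Fischer's
determinant inequality. Two neighbors in the encoding order can be swapped,
at the same total covariance, so that neither their sum-rate nor the rate of
the receiver moved forward decreases. Sorting then gives the result for all
channel matrices and under any constraint on the total covariance. No
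duality, optimality conditions, or channel enhancement are needed. The
original theorem also recasts the WSR problem, under a total power
constraint, in terms of a dual multiple access channel. We show by examples
that this formula is false as printed, and we prove it after two
corrections: a factor is added to the effective eavesdropper channels, and
wide channel matrices are padded with zero rows.
\end{abstract}

\section{Introduction}

The \textit{multi-receiver wiretap channel} has one transmitter, $K$
legitimate receivers with a message each, and an eavesdropper who must learn
nothing about the messages. For $K=1$ it is the wiretap channel of Wyner
\cite{wyner}. Ekrem and Ulukus \cite{eu} showed that, in the Gaussian
multiple-input multiple-output (MIMO) case, dirty-paper coding (DPC)
\cite{costa} with stochastic encoding attains the secrecy capacity region.
Their description of the region ranges over all $K!$ encoding orders, so it
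is natural to ask which order maximizes a given weighted sum-rate (WSR).

Without an eavesdropper, the answer comes from the duality between the
broadcast channel (BC) and the multiple access channel (MAC) \cite{vjg} and
from the polymatroid structure of the MAC \cite{th}: receivers with larger
weights are encoded earlier \cite{lhs}. Qi, Vaezi, and Poor
\cite[Theorem~1]{qvp}, following the conference paper \cite{qv}, stated that
the same rule holds with an eavesdropper. Their argument rewrites the WSR by
BC-MAC duality, uses time-sharing to close a duality gap, and then examines
the Karush-Kuhn-Tucker (KKT) conditions. To our reading, the rule is also
implicit in the converse for aligned channels in \cite{eu}, which relies on
KKT conditions, channel enhancement, and Fisher information inequalities.
That the order does not affect the maximum secrecy sum-rate was noted by
Park \cite{park}.

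In this paper, we compare encoding orders directly. The contributions are as
follows:
\begin{itemize}
\item We prove the ordering rule for all nonnegative weights and all channel
matrices (Theorem~\ref{thm:order}). The whole proof is one application of
Fischer's inequality followed by sorting. It converts any covariance
matrices, optimal or not, into matrices with the same sum that do at least
as well in the descending order.
\item We prove the other assertion of \cite[Theorem~1]{qvp}, an equivalent
problem over the dual MAC under a total power constraint, in corrected form
(Theorem~\ref{thm:dual}). The objective function is unchanged, but the
effective eavesdropper channels need an extra factor and wide channel
matrices need zero padding. Examples~1 and~2 show that the assertion fails
if either correction is omitted.
\item We show that, for positive and distinct weights, the descending order
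with time-sharing reaches every WSR-optimal point of the capacity region
under a total power constraint (Corollary~\ref{cor:region}), and that no
other order is optimal for all channels (Example~3).
\end{itemize}

The closest precedent for our method is the two-receiver theory under a
covariance constraint $\bS$. Liu, Liu, Poor, and Shamai
\cite[Theorem~2]{llps} prove by channel enhancement an identity which
amounts to saying that the two DPC orders have the same maximum sum-rate.
Matrices of the form $\bI+\bS^{1/2}\bH^\dagger\bH\bS^{1/2}$ appear there,
and covariance matrices built from orthogonal projections appear in
\cite{llps,fs}. We borrow these devices, as well as the standard technique
of adjacent interchanges. The step that we have not found in earlier work is
Lemma~\ref{lem:swap}, where a single projection controls the other receiver
and the eavesdropper at once.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:order} proves the
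ordering rule, and Section~\ref{sec:dual} derives the equivalent problem.
Section~\ref{sec:examples} contains the examples, and
Section~\ref{sec:concl} concludes.

\textit{Notation:} We write $(\cdot)^\dagger$, $\tr(\cdot)$, and $|\cdot|$
for conjugate transpose, trace, and determinant. The relation
$\bQ\succcurlyeq\bO$ means that $\bQ$ is positive semidefinite. Square roots
of such matrices are positive semidefinite, logarithms are natural, and
$[x]^+=\max(x,0)$.

\section{System Model}\label{sec:model}

A transmitter with $n_t$ antennas sends $\mathbf{x}$. Receiver $k$ and the
eavesdropper observe
\begin{equation}
\mathbf{y}_k=\bH_k\mathbf{x}+\mathbf{z}_k,\qquad
\mathbf{y}_e=\bG\mathbf{x}+\mathbf{z}_e,
\end{equation}
where $\bH_k\in\mathbb{C}^{n_k\times n_t}$ and
$\bG\in\mathbb{C}^{n_e\times n_t}$ are arbitrary known matrices, and the
noise vectors are Gaussian with identity covariance. The input is a sum of
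independent signals $\mathbf{x}_k\sim\mathcal{CN}(\bO,\bQ_k)$. We write
$\bQ=(\bQ_1,\dots,\bQ_K)$, and call $\bQ$ \textit{feasible} if all
$\bQ_k\succcurlyeq\bO$ and $\sum_k\tr(\bQ_k)\le P$.

For a matrix $\bM$ with $n_t$ columns and $\bS\succcurlyeq\bO$, let
\begin{equation}
\phi_{\bM}(\bS)=\log|\bI+\bM\bS\bM^\dagger|,\qquad
f_k=\phi_{\bH_k}-\phi_{\bG}.
\end{equation}
An \textit{encoding order} is a permutation $\pi=(\pi_1,\dots,\pi_K)$ of the
receivers, with $\pi_1$ encoded first. Its DPC secrecy rates are
\cite{eu,qvp}
\begin{equation}\label{eq:rate}
R_{\pi_k}(\pi,\bQ)=f_{\pi_k}\Big(\sum_{j\ge k}\bQ_{\pi_j}\Big)
-f_{\pi_k}\Big(\sum_{j>k}\bQ_{\pi_j}\Big).
\end{equation}
Let $\mathcal{R}$ be the compact set of tuples $r$ such that
$0\le r_k\le[R_k(\pi,\bQ)]^+$ for all $k$, for some $\pi$ and some feasible
$\bQ$. Its convex hull $\mathcal{C}$ is the secrecy capacity region
\cite[Theorem~4]{eu}. We need that theorem only to interpret our results,
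which are statements about the expressions \eqref{eq:rate}.

\section{Optimal Encoding Order}\label{sec:order}

Given weights $w_1,\dots,w_K\ge0$, the WSR problem for the order $\pi$ is
\begin{equation}\label{eq:wsr}
\varphi_\pi(P)=\max_{\bQ\text{ feasible}}\ \sum_{k=1}^K w_kR_k(\pi,\bQ).
\end{equation}
We call an order $\sigma$ \textit{descending} if
$w_{\sigma_1}\ge\dots\ge w_{\sigma_K}$.

Our tool is Fischer's inequality \cite[Sec.~7.8]{hj}: a positive definite
block matrix satisfies
\begin{equation}\label{eq:fischer}
\begin{vmatrix}\bX_1&\bY\\ \bY^\dagger&\bX_2\end{vmatrix}
=|\bX_1|\,|\bX_2-\bY^\dagger\bX_1^{-1}\bY|\le|\bX_1|\,|\bX_2|,
\end{equation}
with equality when $\bY=\bO$.

\begin{lem}\label{lem:swap}
Let $\bA,\bQ_a,\bQ_b\succcurlyeq\bO$ be $n_t\times n_t$, and let $\bH$ have
$n_t$ columns. There are $\bQ_a',\bQ_b'\succcurlyeq\bO$ with
$\bQ_a'+\bQ_b'=\bQ_a+\bQ_b$ such that
\begin{align}
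\Delta(\bM)\triangleq{}&\phi_{\bM}(\bA+\bQ_b)+\phi_{\bM}(\bA+\bQ_a')\notag\\
&-\phi_{\bM}(\bA+\bQ_a+\bQ_b)-\phi_{\bM}(\bA)\label{eq:delta}
\end{align}
satisfies $\Delta(\bM)\ge\Delta(\bH)$ for every $\bM$ with $n_t$ columns.
\end{lem}

\begin{proof}
Put $\bL=[\bQ_b^{1/2}\ \ \bQ_a^{1/2}]$, so that
$\bL\bL^\dagger=\bQ_a+\bQ_b$, and define the positive definite
$2n_t\times2n_t$ matrix
\begin{equation*}
\bT_{\bM}=\bI+\bL^\dagger\bM^\dagger(\bI+\bM\bA\bM^\dagger)^{-1}\bM\bL .
\end{equation*}
If $\bW$ has orthonormal columns, the identity $|\bI+\bX\bY|=|\bI+\bY\bX|$
gives
\begin{equation}\label{eq:compress}
\phi_{\bM}(\bA+\bL\bW\bW^\dagger\bL^\dagger)-\phi_{\bM}(\bA)
=\log|\bW^\dagger\bT_{\bM}\bW|.
\end{equation}
Let $\bU$ consist of the first $n_t$ columns of $\bI_{2n_t}$, so that
$\bL\bU\bU^\dagger\bL^\dagger=\bQ_b$. Let the $n_t$ columns of $\bV$ be an
orthonormal basis of the null space of $\bU^\dagger\bT_{\bH}$, and set
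\begin{equation*}
\bQ_a'=\bL\bV\bV^\dagger\bL^\dagger,\qquad
\bQ_b'=\bL(\bI-\bV\bV^\dagger)\bL^\dagger .
\end{equation*}
For the square matrix $\bZ=[\bU\ \ \bV]$, the product
$\bZ^\dagger\bT_{\bH}\bZ$ is block diagonal with positive definite blocks.
In particular, $\bZ$ is invertible. Taking $\bW=\bU,\bV,\bI$ in
\eqref{eq:compress}, we obtain
\begin{equation*}
\Delta(\bM)=\log\frac{|\bU^\dagger\bT_{\bM}\bU|\,|\bV^\dagger\bT_{\bM}\bV|}
{|\bZ^\dagger\bT_{\bM}\bZ|}+\log|\bZ^\dagger\bZ| .
\end{equation*}
By \eqref{eq:fischer}, the first term is nonnegative, and it is zero for
$\bM=\bH$. The second term does not depend on $\bM$.
\end{proof}

\begin{thm}\label{thm:order}
Let the weights be nonnegative and let $\sigma$ be a descending order. For
every order $\pi$ and all $\bQ_1,\dots,\bQ_K\succcurlyeq\bO$, there are
$\bQ_1',\dots,\bQ_K'\succcurlyeq\bO$ with $\sum_k\bQ_k'=\sum_k\bQ_k$ and
\begin{equation*}
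\sum_{k=1}^K w_kR_k(\sigma,\bQ')\ge\sum_{k=1}^K w_kR_k(\pi,\bQ).
\end{equation*}
In particular, $\varphi_\sigma(P)=\max_\pi\varphi_\pi(P)$.
\end{thm}

\begin{proof}
If $\pi\ne\sigma$, then $\pi$ encodes some receiver $a$ immediately before a
receiver $b$ that precedes $a$ in $\sigma$. Thus $w_a\le w_b$. Let $\bA$ be
the sum of the covariance matrices of the receivers encoded after $b$. Swap
$a$ and $b$, and give them the matrices $\bQ_a',\bQ_b'$ of
Lemma~\ref{lem:swap} with $\bH=\bH_b$. Since $\bQ_a+\bQ_b$ is preserved, the
other rates do not change. By \eqref{eq:rate}, the rates before and after
the swap are
\begin{align*}
R_a&=f_a(\bA+\bQ_a+\bQ_b)-f_a(\bA+\bQ_b),\\
R_b&=f_b(\bA+\bQ_b)-f_b(\bA),\\
R_a'&=f_a(\bA+\bQ_a')-f_a(\bA),\\
R_b'&=f_b(\bA+\bQ_a+\bQ_b)-f_b(\bA+\bQ_a').
\end{align*}
Hence
\begin{equation}\label{eq:change}
\begin{aligned}
R_a'-R_a&=\Delta(\bH_a)-\Delta(\bG),\\
R_b'-R_b&=\Delta(\bG)-\Delta(\bH_b),
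\end{aligned}
\end{equation}
and the WSR increases by
\begin{align}
&w_a\big(\Delta(\bH_a)-\Delta(\bH_b)\big)\notag\\
&\qquad+(w_b-w_a)\big(\Delta(\bG)-\Delta(\bH_b)\big)\ \ge\ 0.\label{eq:gain}
\end{align}
The swap reduces by one the number of pairs that $\pi$ and $\sigma$ order
differently, so at most $K(K-1)/2$ swaps lead to $\sigma$.
\end{proof}

This proves the ordering assertion of \cite[Theorem~1]{qvp}. Because the
total covariance is preserved, it holds equally under per-antenna
constraints, a covariance constraint, or any other constraint on
$\sum_k\bQ_k$.

\begin{rem}
The choice of $\bV$ comes from DPC. Write
$\mathbf{x}_a+\mathbf{x}_b=\bL\mathbf{s}$ with
$\mathbf{s}\sim\mathcal{CN}(\bO,\bI)$. Up to an invertible matrix,
$\bU^\dagger\bT_{\bH_b}\mathbf{s}$ is Costa's auxiliary variable
\cite{costa} for receiver $b$, and $\bQ_a'$ is the conditional covariance of
$\mathbf{x}_a+\mathbf{x}_b$ given this variable. The construction does not
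involve $\bG$.
\end{rem}

\begin{cor}\label{cor:sum}
All descending orders give the same value of \eqref{eq:wsr}. In particular,
the maximum secrecy sum-rate is the same for all orders.
\end{cor}

This is immediate from Theorem~\ref{thm:order}. The expressions
\eqref{eq:rate} can be negative, and a second use of Lemma~\ref{lem:swap}
shows that this causes no loss.

\begin{cor}\label{cor:region}
For nonnegative weights and a descending order $\sigma$,
\begin{equation}\label{eq:support}
\max_{r\in\mathcal{C}}\ \sum_{k=1}^K w_kr_k=\varphi_\sigma(P),
\end{equation}
and $\varphi_\sigma(P)$ is attained with all rates nonnegative. If the
weights are positive and distinct, every maximizer in \eqref{eq:support} is
a convex combination of tuples $R(\sigma,\bQ)$ with $\bQ$ feasible.
\end{cor}

\begin{proof}
We first claim that for every $\pi$ and feasible $\bQ$ there is a feasible
$\bQ'$ with
\begin{equation}\label{eq:clip}
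R_k(\pi,\bQ')\ge[R_k(\pi,\bQ)]^+\quad\text{for all }k.
\end{equation}
Suppose $R_b<0$. Move $b$ to the first position by successive swaps, now
using Lemma~\ref{lem:swap} with $\bH=\bG$. By \eqref{eq:change}, no rate
other than $R_b$ decreases. Then set $\bQ_b=\bO$, which makes $R_b=0$ and
affects no other rate. With zero covariance, $b$ can return to its old
position without changing any rate. Repeating this while a negative rate
remains proves the claim.

By \eqref{eq:clip} and Theorem~\ref{thm:order}, the left side of
\eqref{eq:support} is at most $\varphi_\sigma(P)$. Applying \eqref{eq:clip}
to a maximizer of \eqref{eq:wsr} for $\sigma$ gives a maximizer with
nonnegative rates, and hence equality.

Now let the weights be positive and distinct. Every maximizer in
$\mathcal{C}$ is a convex combination of maximizers $r\in\mathcal{R}$. By
\eqref{eq:clip} and optimality, each such $r$ equals some $R(\pi,\bQ')$.
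When we sort $\pi$ into $\sigma$, each gain \eqref{eq:gain} must be zero.
Since $0<w_a<w_b$, this forces $\Delta(\bH_a)=\Delta(\bH_b)=\Delta(\bG)$, so
by \eqref{eq:change} the rate tuple stays equal to $r$.
\end{proof}

\section{The Equivalent Problem}\label{sec:dual}

We turn to the dual MAC formulation. Label the receivers so that
$0\triangleq w_0\le w_1\le\dots\le w_K$. Then $\sigma=(K,\dots,1)$ is a
descending encoding order, and the decoding order in the dual MAC is its
reverse, $1,\dots,K$. Append zero rows to $\bH_k$ where necessary so that
\begin{equation}\label{eq:pad}
n_k\ge n_t\quad\text{for all }k.
\end{equation}
This does not alter any rate \eqref{eq:rate}.

Given $n_k\times n_k$ matrices $\bSig_k\succcurlyeq\bO$, let
$\bD_k=\bI+\sum_{j>k}\bH_j^\dagger\bSig_j\bH_j$ for $0\le k\le K$. For
$k=1,\dots,K$ in turn, define
\begin{equation}\label{eq:map}
\begin{aligned}
&\bC_k=\bI+\textstyle\sum_{j<k}\bH_k\bQ_j\bH_k^\dagger,\\
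&\bD_k^{-1/2}\bH_k^\dagger\bC_k^{-1/2}=\bE_k\bLam_k\bF_k^\dagger,\\
&\bB_k=\bC_k^{1/2}\bF_k\bE_k^\dagger\bD_k^{-1/2},\qquad
\bQ_k=\bB_k^\dagger\bSig_k\bB_k .
\end{aligned}
\end{equation}
The second line is a singular value decomposition with $\bLam_k$ of size
$n_t\times n_t$. We fix one such decomposition for each matrix, so that
\eqref{eq:map} defines a map $\bSig\mapsto\bQ$. This is the transformation
of Vishwanath, Jindal, and Goldsmith \cite{vjg}. With an eavesdropper we
also need it to be onto, so we include a proof, which follows theirs.

\begin{pro}[BC-MAC duality]\label{pro:dual}
Under \eqref{eq:pad}, the map \eqref{eq:map} sends the set of $\bSig$ with
$\sum_k\tr(\bSig_k)\le P$ onto the set of feasible $\bQ$, and
\begin{equation}\label{eq:bcmac}
\frac{|\bC_k+\bH_k\bQ_k\bH_k^\dagger|}{|\bC_k|}=\frac{|\bD_{k-1}|}{|\bD_k|},
\qquad k=1,\dots,K.
\end{equation}
\end{pro}

\begin{proof}
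See the Appendix.
\end{proof}

Let $\bar\bC_k=\bI+\sum_{j<k}\bG\bQ_j\bG^\dagger$ and
$\bar\bD_k=\bI+\sum_{j>k}\bG_j^\dagger\bSig_j\bG_j$, where the effective
eavesdropper channels are defined for $k=K,\dots,1$ in turn by
\begin{equation}\label{eq:Gk}
\bG_k=\bB_k\bG^\dagger\,\bar\bC_k^{-1/2}\bar\bD_k^{1/2}.
\end{equation}
As in \cite{qvp}, these matrices depend on $\bSig$.

\begin{thm}\label{thm:dual}
Let $0=w_0\le w_1\le\dots\le w_K$, assume \eqref{eq:pad}, and define $\bG_k$
by \eqref{eq:Gk}. Then $\max_\pi\varphi_\pi(P)$ is the maximum of
\begin{align}
\sum_{k=1}^K(w_k-w_{k-1})\Big(&\log\Big|\bI+\sum_{j=k}^K
\bH_j^\dagger\bSig_j\bH_j\Big|\notag\\
&-\log\Big|\bI+\sum_{j=k}^K\bG_j^\dagger\bSig_j\bG_j\Big|\Big)
\label{eq:macobj}
\end{align}
over $\bSig_k\succcurlyeq\bO$ with $\sum_k\tr(\bSig_k)\le P$. The map
\eqref{eq:map} sends each maximizer to optimal covariance matrices for the
encoding order $(K,\dots,1)$.
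\end{thm}

\begin{proof}
By \eqref{eq:Gk} and $\bB_k^\dagger\bSig_k\bB_k=\bQ_k$,
\begin{equation*}
\bar\bD_{k-1}=\bar\bD_k^{1/2}\bar\bC_k^{-1/2}\,\bar\bC_{k+1}\,
\bar\bC_k^{-1/2}\bar\bD_k^{1/2},
\end{equation*}
so $|\bar\bC_{k+1}|/|\bar\bC_k|=|\bar\bD_{k-1}|/|\bar\bD_k|$. Together with
\eqref{eq:bcmac}, this gives $R_k(\sigma,\bQ)=c_k-c_{k+1}$, where
$c_k=\log|\bD_{k-1}|-\log|\bar\bD_{k-1}|$ and $c_{K+1}=0$. Therefore
\begin{equation*}
\sum_{k=1}^K w_kR_k(\sigma,\bQ)=\sum_{k=1}^K(w_k-w_{k-1})c_k,
\end{equation*}
which is \eqref{eq:macobj}. Now apply Proposition~\ref{pro:dual} and
Theorem~\ref{thm:order}.
\end{proof}

\begin{rem}\label{rem:printed}
The objective \eqref{eq:macobj} is that of \cite[Theorem~1]{qvp}. There,
however, $\bG_k=\bB_k\bG^\dagger$, and \eqref{eq:pad} is not imposed. The
next section shows that neither correction can be dropped.
\end{rem}

\section{Examples}\label{sec:examples}

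The first two examples concern Remark~\ref{rem:printed}. The third shows in
what sense the descending order is necessary.

\textbf{Example 1:} Let $K=2$ and let every node have one antenna, with
$H_1=2$, $H_2=\sqrt2$, $G=1$, $P=1$, and $(w_1,w_2)=(\frac13,\frac23)$. Put
$p=Q_1+Q_2$ and
\begin{equation*}
u(x)=f_1(x)-2f_2(x)=\log\Big(1+\frac{x}{(1+2x)^2}\Big).
\end{equation*}
For $x\ge0$ we have $0\le u(x)\le\log\frac98$, with the maximum only at
$x=\frac12$. In the order $(2,1)$ the WSR is $\frac13(2f_2(p)+u(Q_1))$. Its
maximum is $\frac13\log\frac{81}{32}$, attained only at $Q_1=Q_2=\frac12$.
In the order $(1,2)$ the WSR is $\frac13(f_1(p)-u(Q_2))$, whose maximum
$\frac13\log\frac52$ is smaller.

Now use $\bG_k=\bB_k\bG^\dagger$ in \eqref{eq:macobj}. The matrices $\bC_k$
and $\bD_k$ of \cite{qvp} can be read as referring to either encoding order,
and both readings give a wrong value.
\begin{itemize}
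\item For the order $(2,1)$, as in \eqref{eq:map}, the objective equals the
WSR of that order minus
$\frac13\log\frac{(1+Q_1)(1+Q_2)}{1+Q_1+Q_2}$. This term is nonnegative, and
it is positive at the only maximizer of the WSR. By compactness, the maximum
is strictly less than $\frac13\log\frac{81}{32}$.
\item For the order $(1,2)$, as printed in \cite[Proposition~1]{qvp}, the
sums defining $\bC_k$ and $\bD_k$ run over $j>k$ and $j<k$, respectively.
Then $\Sigma_1=\Sigma_2=\frac12$ gives $Q_2=\frac16$ and $Q_1=\frac56$, and
the objective is $\frac13\log\frac{24}{7}>\frac13\log\frac{81}{32}$.
\end{itemize}

\textbf{Example 2:} Let $K=1$, $w_1=1$, $\bH_1=[1\ \ 0]$, $\bG=[1\ \ 1]$,
and $P=2$. Without padding, $\bB_1=[1\ \ 0]$ and $\bG_1=1$ under either
definition of $\bG_1$, so \eqref{eq:macobj} is identically zero. Yet
$\bQ_1=[1\ \ {-1}]^\dagger[1\ \ {-1}]$ is feasible and achieves the rate
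$\log2$. The unpadded map misses every beam that is not aligned with the
legitimate channel.

\textbf{Example 3:} On a particular channel, other orders may tie with the
descending one even for distinct weights. For instance, all rates vanish if
$\bH_k=\bG$ for all $k$. However, an order $\pi$ that encodes $a$ before $b$
with $0<w_a<w_b$ is strictly suboptimal on some channel.

To see this, take single antennas, $G=0$, $H_b=1$, $H_a=\sqrt h$ with
$h>w_b/w_a$, and $H_k=0$ otherwise. The function
$v(x)=w_a\log(1+hx)-w_b\log(1+x)$ has $v(0)=0$ and $v'(0)>0$, and it tends
to $-\infty$. Let $P$ be its smallest positive zero. Under $\pi$,
\begin{equation*}
R_a\le\log\frac{1+hP}{1+hQ_b},\qquad R_b\le\log(1+Q_b),
\end{equation*}
so the WSR is at most $w_a\log(1+hP)-v(Q_b)\le w_b\log(1+P)$. A descending
order with $Q_a=Q_b=P/2$ achieves the larger value $w_b\log(1+P)+v(P/2)$.

\section{Conclusions}\label{sec:concl}

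For nonnegative weights, the optimality of the descending encoding order in
the Gaussian MIMO $K$-receiver wiretap channel follows from Fischer's
inequality applied to two neighboring receivers. The argument preserves the
total covariance and makes no use of the dual MAC. The dual MAC formulation
under a total power constraint then follows by telescoping, once the
effective eavesdropper channels are corrected and the channel matrices are
padded.

\appendix[Proof of Proposition~\ref{pro:dual}]

By \eqref{eq:pad}, $\bE_k$ is unitary and $\bF_k^\dagger\bF_k=\bI$. The
relation $\bQ_k=\bB_k^\dagger\bSig_k\bB_k$ is therefore equivalent to
\begin{equation}\label{eq:gamma}
\bE_k^\dagger\bD_k^{1/2}\bQ_k\bD_k^{1/2}\bE_k
=\bF_k^\dagger\bC_k^{1/2}\bSig_k\bC_k^{1/2}\bF_k .
\end{equation}
Call this matrix $\bGam_k$. Since
$\bH_k=\bC_k^{1/2}\bF_k\bLam_k\bE_k^\dagger\bD_k^{1/2}$,
\begin{align*}
\bC_k^{-1/2}\bH_k\bQ_k\bH_k^\dagger\bC_k^{-1/2}
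&=\bF_k\bLam_k\bGam_k\bLam_k\bF_k^\dagger,\\
\bD_k^{-1/2}\bH_k^\dagger\bSig_k\bH_k\bD_k^{-1/2}
&=\bE_k\bLam_k\bGam_k\bLam_k\bE_k^\dagger .
\end{align*}
Thus both sides of \eqref{eq:bcmac} equal $|\bI+\bLam_k\bGam_k\bLam_k|$.

Taking traces in \eqref{eq:gamma} gives
\begin{equation}\label{eq:trace}
\tr(\bD_k\bQ_k)=\tr(\bGam_k)\le\tr(\bC_k\bSig_k).
\end{equation}
When we sum over $k$, the term
$\sum_{i<j}\tr(\bH_j^\dagger\bSig_j\bH_j\bQ_i)$ appears on both sides.
Cancelling it leaves $\sum_k\tr(\bQ_k)\le\sum_k\tr(\bSig_k)$, so $\bQ$ is
feasible.

Conversely, let a feasible $\bQ$ be given. It determines all $\bC_k$. For
$k=K,\dots,1$ in turn, the matrices $\bSig_j$ with $j>k$ determine $\bD_k$,
$\bE_k$, and $\bF_k$. Define $\bGam_k$ as the left side of \eqref{eq:gamma},
and set
\begin{equation*}
\bSig_k=\bC_k^{-1/2}\bF_k\bGam_k\bF_k^\dagger\bC_k^{-1/2}.
\end{equation*}
Then \eqref{eq:gamma} holds for all $k$, so by induction on $k$ the
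recursion \eqref{eq:map} returns $\bQ$. Moreover, \eqref{eq:trace} holds
with equality, and hence $\sum_k\tr(\bSig_k)=\sum_k\tr(\bQ_k)\le P$.
\hfill$\square$

\end{document}
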